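# Sharp Limits of Policy Transfer for Continuous-Time LQRs: A Harmonic Analysis Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Lyu showed that iterative policy optimization (IPO) for an entropy-regularized linear-quadratic regulator (LQR) converges super-linearly when it starts from the optimal policy of a sufficiently close task. This paper determines how close the task must be, and what it costs to be farther away. Let $\zeta$ be a relative distance between the tasks, and let $\Lambda$ bound $\int_0^T\operatorname{tr}(B_tK_t^*)\,dt$, where $K^*$ is the optimal gain of the target. For $1/\log\Lambda\le\zeta\le\log\Lambda$, we prove that the worst-case number of IPO steps needed to reach relative error $\varepsilon\le1/\Lambda$ is
$$\Theta\big(\zeta\log\Lambda+\log\log(1/\varepsilon)\big),$$
with absolute constants. The radius within which transfer gives a uniform quadratic rate from the first step is $\Theta(1/\log\Lambda)$.

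The lower bound comes from a bank of damped oscillators with one input, where the two tasks differ only in the price of control. The matching upper bound for close tasks rests on a John–Nirenberg inequality for integral operators.

## 1 Introduction

**Policy transfer.** An agent that has solved one control problem, the source, can use its optimal policy as the starting point for a second problem, the target. The benefit is measured by the work that remains on the target. This work should shrink as the two tasks approach each other.

**Policy transfer with IPO.** Guo and Lyu [1] study this question for finite-horizon LQRs with entropy regularization. They prove that their IPO algorithm converges linearly from any Gaussian policy, and with order $3/2$ near the optimum [1, Propositions 8 and 9]. It follows that every target has a neighborhood of sources from which transfer gives super-linear convergence [1, Corollary 10].

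Their neighborhood and rates come from Gronwall estimates, which leaves two questions. How large can the neighborhood be made? In particular, does a source whose cost is within a fixed small percentage of the target's always give a uniformly fast rate? And outside the neighborhood, how does the number of steps grow with the distance between the tasks?

**Our work.** We answer both questions up to absolute constants, in every dimension and for bounded measurable coefficients.

- Transfer across a distance $\zeta$ can be followed by $c\,\zeta\log\Lambda$ steps during which the logarithm of the suboptimality ratio falls by at most a constant factor. Hence no fixed percentage suffices.
- This delay is the worst possible. Quadratic convergence always sets in after $O(\zeta\log\Lambda+\log\log\Lambda)$ steps when $\zeta\le\log\Lambda$. The bound stays linear in $\zeta$ for close tasks, where it is much smaller than $\log\Lambda$.
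- The relative error obeys $r_{k+1}\le C(\log\Lambda)^2r_k^2$. Neither the factor $(\log\Lambda)^2$ nor the exponent $2$ can be improved.

The obstruction is a phase. Repricing the control changes the log-magnitude of the return difference by about $\zeta$ on the frequency band occupied by the system. At the edge of the band, this creates a phase error of order $\zeta\log\Lambda$. One IPO step turns the phase by less than $\pi/2$.

**Related work.** The discrete-time IPO algorithm and its use for transfer are due to Guo, Li and Xu [2]. Its gain update is the Newton iteration of Kleinman [3], whose monotonicity and eventual quadratic convergence are classical. Rates with data-dependent constants for this iteration and related policy gradient methods appear in [4, 5, 6], and [7] gives an explicit data-dependent basin in discrete time. Mesh independence and infinite-dimensional versions are studied in [8, 9], and warm starts are used numerically in [10]. We know of no earlier matching bounds in terms of the distance between tasks.

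Several of our tools are borrowed. The return-difference identity is Kalman's [11], and the gain–phase relation is Bode's [12]. That successive Newton iterates have a ratio with positive real part goes back to Wilson's spectral factorization algorithm [13]. Lemma 3 combines the Kantorovich inequality with potential-based shaping [14]. Triangular truncation and its logarithmic bound come from [15, 16], and Lemma 12 is modeled on the John–Nirenberg inequality [17].

**Organization of the paper.** Section 2 sets up the problem and states the main theorems. Section 3 presents the lower bounds, and Section 4 the upper bounds. Section 5 proves the lemmas and propositions. The appendix proves two facts about triangular truncation.

**Notation.** We write $\dagger$ for the adjoint, $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator or $L^2$ norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants. Time arguments are often omitted.

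## 2 The cost of transfer between LQRs

### 2.1 LQRs, IPO and the distance between tasks

We use the model of [1]. The state $x_t\in\mathbb R^n$ follows
$$dx_t=\big(A_tx_t+B_t\mathbb E[u_t\mid x_t]\big)dt+\sigma_t\,dW_t,$$
where $u_t\in\mathbb R^d$ is drawn from a density $\pi_t(\cdot\mid x_t)$. With $\ell_t(x,u)=x^\dagger Q_tx+u^\dagger R_tu$ and $\tau>0$, the cost is
$$\mathbb E\Big[\int_0^T\big(\ell_t(x_t,u_t)+\tau\log\pi_t(u_t\mid x_t)\big)dt+x_T^\dagger Q'x_T\Big].$$

**Assumption 1.** The coefficients $A,B,Q,R$ are bounded and measurable, $Q_t\succeq0$, $Q'\succeq0$, and $R_t$ is uniformly positive definite. The coefficient $\sigma$ and the initial state are square integrable.

We recall some facts from [1, Sections 2.1, 3 and 5.3]. A *gain* is a bounded measurable $K:[0,T]\to\mathbb R^{d\times n}$. The quadratic part of the value of the policy $\mathcal N(-K_tx,\Sigma_t)$ is $x^\dagger P^K_tx$, where
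$$\dot P^K+(A-BK)^\dagger P^K+P^K(A-BK)+Q+K^\dagger RK=0,\qquad P^K_T=Q'.\tag{2.1}$$
Put $S=BR^{-1}B^\dagger$. The optimal gain is $K^*=R^{-1}B^\dagger P$, where
$$\dot P+A^\dagger P+PA+Q-PSP=0,\qquad P_T=Q'.$$
IPO sets the covariance to its optimal value $\frac\tau2R^{-1}$ in one step, and updates the gain by
$$K^+=R^{-1}B^\dagger P^K.\tag{2.2}$$
We write $D^K=P^K-P$, $K_{k+1}=K_k^+$ and $D_k=D^{K_k}$. Then $0\preceq D_{k+1}\preceq D_k$. With the optimal covariance, the excess cost of $K$ is
$$\operatorname{gap}(K)=\mathbb E\big[x_0^\dagger D^K(0)x_0\big]+\int_0^T\operatorname{tr}(\sigma^\dagger D^K\sigma)\,dt.\tag{2.3}$$
An inequality $D_k\preceq\epsilon D_0$ therefore gives $\operatorname{gap}(K_k)\le\epsilon\operatorname{gap}(K_0)$ for every noise and initial law.

A *trajectory* is a solution of $\dot x=Ax+Bu$ with $u\in L^2$. Along any trajectory,
$$\frac{d}{dt}(x^\dagger Px)+\ell(x,u)=|a|^2,\qquad a:=R^{1/2}(u+K^*x).\tag{2.4}$$
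In particular, $x^\dagger D^K_tx=\int_t^T|a|^2$ along the trajectory with $u=-Kx$ that starts from $x$ at time $t$.

We measure a gain by its *relative error* and its *trace error*,
$$r(K)=\inf\{r\ge0: D^K_t\preceq rP_t\text{ for all }t\},\qquad \varphi(K)=\int_0^T\operatorname{tr}(SD^K)\,dt.$$
The target enters our bounds only through
$$\Lambda^*=\int_0^T\operatorname{tr}(BK^*)\,dt=\int_0^T\operatorname{tr}(SP)\,dt\le d\,T\sup_t\|S_t\|\|P_t\|.$$
Relative to the uncontrolled flow, the optimal feedback shrinks volumes by the factor $e^{-\Lambda^*}$. Clearly $\varphi(K)\le r(K)\Lambda^*$ whenever $r(K)$ is finite.

Now let a source LQR have parameters $(\tilde A,\tilde B,\tilde Q,\tilde R,\tilde Q')$ and Riccati solution $\tilde P$. Policy transfer runs IPO on the target from $K_0=\tilde R^{-1}\tilde B^\dagger\tilde P$. Define
$$\hat\ell(x,u)=x^\dagger\tilde Qx+u^\dagger\tilde Ru+2x^\dagger\tilde P\big((\tilde A-A)x+(\tilde B-B)u\big).$$

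**Definition 1.** The source is *within distance $\zeta$* of the target if, for some constant $\alpha>0$,
$$\alpha\ell_t\le\hat\ell_t\le\alpha e^\zeta\ell_t\ \text{ for a.e. }t,\qquad \alpha Q'\preceq\tilde Q'\preceq\alpha e^\zeta Q'.$$

When the dynamics agree, this simply compares the cost weights. If $Q$ and $Q'$ are uniformly positive definite, a small perturbation of size $\epsilon$ in the norms of [1, Corollary 10] has $\zeta=O(\epsilon)$, with a constant depending on the target.

### 2.2 Main results

Consider all source–target pairs, in any dimension and on any horizon, that are within distance $\zeta$ and have $\Lambda^*\le\Lambda$. Let $N(\zeta,\Lambda,\varepsilon)$ be the least $N$ such that $r(K_N)\le\varepsilon$ for all of them.

**Theorem 1 (Cost of transfer).** *There are absolute constants $c,C,\Lambda_0>0$ such that, whenever $\Lambda\ge\Lambda_0$, $1/\log\Lambda\le\zeta\le\log\Lambda$ and $0<\varepsilon\le1/\Lambda$,*
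$$c\Big(\zeta\log\Lambda+\log\log\frac1\varepsilon\Big)\le N(\zeta,\Lambda,\varepsilon)\le C\Big(\zeta\log\Lambda+\log\log\frac1\varepsilon\Big).$$
*The lower bound holds already for time-invariant tasks with one input and identical dynamics.*

**Theorem 2 (Radius of transfer).** *Let $\Lambda\ge2$ and $\lambda=1+\lceil\log_2\Lambda\rceil$.*

*(a) Suppose $\Lambda^*\le\Lambda$. Every gain with $r(K)<\infty$ satisfies $r(K^+)\le16\lambda^2r(K)^2$. If the source is within distance $1/(5\lambda)$, then $D_k\preceq4^{1-2^k}D_0$ for all $k\ge0$.*

*(b) Fix an integer $N\ge1$. For all sufficiently large $\Lambda$, there is a pair with $\Lambda^*\le\Lambda$, within distance $700N/\log\Lambda$, such that $r(K_N)\ge r(K_0)/500>0$. For $N=1$, this pair also satisfies $r(K_1)\ge c\lambda^2r(K_0)^2$.*

The upper bounds use the source only through the following lemma.

**Lemma 3 (Error of the transferred policy).** *If the source is within distance $\zeta$, then $r(K_0)\le\sinh^2(\zeta/2)$.*

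**Remark 1.** The lower bounds concern IPO with exact policy evaluation, as in [1], and the worst initial state. They make no claim about other algorithms. We have not optimized the numerical constants.

## 3 Limit of transfer learning: lower bounds for IPO

**A bank of oscillators.** Let $n=2m+1$, and identify $\mathbb R^n$ isometrically with $\{(x_j)_{|j|\le m}\in\mathbb C^n:x_{-j}=\overline{x_j}\}$. Both tasks have one input and the dynamics
$$\dot x_j=(-1+ij)x_j+u,\qquad |j|\le m.\tag{3.1}$$
Both have $Q=I$ and $T=n^2$. The target has $R=1$, and the source has $\tilde R=e^{-\zeta}$. The common terminal weight is the stabilizing solution $\tilde P$ of
$$A^\dagger\tilde P+\tilde PA+I-e^\zeta\tilde PBB^\dagger\tilde P=0.$$
The source is thus within distance $\zeta$, and its optimal gain is the constant $K_0=e^\zeta B^\dagger\tilde P$.

**Proposition 4 (Delay after transfer).** *There is an absolute constant $m_0$ with the following property. If $m\ge m_0$ and $1/m\le\zeta\le\frac12\log m$, then this pair has $\Lambda^*\le n^3$, and*
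$$\log\big(1+r(K_N)\big)\ge\frac{\min(\zeta,\zeta^2)}{500}\qquad\text{for every integer }0\le N\le\frac{\zeta\log m}{200}.$$

By Lemma 3, $\log(1+r(K_0))\le2\log\cosh(\zeta/2)\le\min(\zeta,\zeta^2)$. These $N$ steps therefore reduce the logarithm of the suboptimality ratio by at most a constant factor.

**Remark 2.** Large coefficients are not the cause of the delay. Multiply time by $n$, the state by $\sqrt n$, and the cost by $n$. The target's data become $(A/n,\ B/\sqrt n,\ I/n,\ 1,\ \tilde P)$, all of norm at most one, on the horizon $n^3$. The errors $r(K_k)$ are unchanged, and the tasks differ only by $|\tilde R-R|\le\zeta$.

**The order of convergence.** The second lower bound applies to every instance.

**Proposition 5 (The order is at most two).** *For any target and any gain $K_0$, either $K_1=K^*$ a.e., or there is $\varrho>0$ such that $\varphi(K_k)\ge\varrho^{2^k}$ for all $k\ge1$. For every $\zeta>0$, there is a time-invariant scalar pair within distance $\zeta$, with identical dynamics and $\Lambda^*\le1$, for which this holds with $\varrho=(\tanh(\zeta/2)/9)^2$.*

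## 4 Benefit of transfer learning: matching upper bounds

**One step of IPO.** Put $A_*=A-BK^*$ and $b=BR^{-1/2}$, so that trajectories satisfy $\dot x=A_*x+ba$. Let $\Gamma_t$ map $a$ to $x_t$ when $x_0=0$. The Gramian $G_t=\Gamma_t\Gamma_t^\dagger$ solves
$$\dot G=A_*G+GA_*^\dagger+S,\qquad G_0=0.$$
Define
$$\gamma(K)=\sup_t\big\|G_t^{1/2}D^K_tG_t^{1/2}\big\|.$$
Integrating (2.4) over $[0,t]$ gives $\|P_t^{1/2}\Gamma_t\|\le1$, that is, $G^{1/2}PG^{1/2}\preceq I$. Hence $\gamma(K)\le r(K)$.

**Proposition 6 (Quadratic step).** *For an integer $p\ge0$, let $\eta_p(K)=p\sqrt{\gamma(K)}+2^{-p/2}\sqrt{\varphi(K)}$. Then*
$$D^{K^+}\preceq16\,\eta_p(K)^2D^K.$$
*If $\eta_p(K_k)\le1/8$, then $D_{k+j}\preceq4^{1-2^j}D_k$ for all $j\ge0$.*

**Remark 3.** Suppose $\mathbb E[x_0x_0^\dagger]\succ0$, as in [1]. For $k\ge1$, [1, Proposition 8] bounds $\int_0^T\|K_k-K^*\|^2dt$ by a data-dependent multiple of $\operatorname{gap}(K_k)$. The gains are uniformly bounded, so (2.4) gives the same kind of bound for $\varphi(K_k)$. Proposition 6 with $p=0$ then improves the exponent $3/2$ of [1, Proposition 9] to Kleinman's exponent $2$. Proposition 5 rules out every larger exponent unless IPO ends in one step.

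**Reaching the quadratic phase.**

**Proposition 7 (Length of the delay).** *Let $\Lambda\ge\max(16,\Lambda^*)$ and $\zeta>0$. Let $K_0$ be any gain with $r(K_0)\le\sinh^2(\zeta/2)$. There is an integer*
$$k\le C\big(\zeta^2+\zeta\log\Lambda+\log\log\Lambda\big)$$
*such that $D_{k+j}\preceq4^{1-2^j}D_0$ for all $j\ge0$.*

The two theorems now follow. In both proofs, $m$ is the largest integer with $(2m+1)^3\le\Lambda$, so that $\log m\ge\frac27\log\Lambda$ for large $\Lambda$.

*Proof of Theorem 1.* Lemma 3 gives $r(K_0)\le e^\zeta\le\Lambda\le1/\varepsilon$. The upper bound follows from Proposition 7 with $j=O(\log\log(1/\varepsilon))$.

For the lower bound, apply Proposition 4 with $\zeta'=\min(\zeta,\frac12\log m)\ge\zeta/7$. For large $\Lambda$, we have $\zeta'\ge1/m$ and $\min(\zeta',\zeta'^2)/500>1/\Lambda\ge\varepsilon$. Hence
$$N(\zeta,\Lambda,\varepsilon)\ge\zeta'\log m/200\ge c\,\zeta\log\Lambda.$$
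For the scalar pair of Proposition 5, $r(K_k)\ge\varphi(K_{k+1})\ge\varrho^{2^{k+1}}$. Since $\zeta\ge1/\log(1/\varepsilon)$, we have $\log(1/\varrho)\le C\log\log(1/\varepsilon)$. Thus $r(K_k)\le\varepsilon$ forces $k\ge c\log\log(1/\varepsilon)$. The larger of these two lower bounds is at least half their sum. ∎

*Proof of Theorem 2.* For (a), take $p=\lambda-1$ in Proposition 6, so that $\eta_p(K)\le\lambda\sqrt{r(K)}$. Then use Lemma 3 and $\lambda\sinh(1/(10\lambda))\le1/8$.

For (b), take $\zeta=200N/\log m$ in Proposition 4. For large $\Lambda$, we have $\zeta\le\min(1,700N/\log\Lambda)$. Hence $r(K_0)\le\zeta^2$ and $r(K_N)\ge\zeta^2/500$, which gives both claims. ∎

## 5 Proof of lemmas and propositions

### 5.1 Proof of Lemma 3

Fix an initial time $t$ and state $x$. For target trajectories on $[t,T]$, define the quadratic forms
$$J=\int_t^T\ell+x_T^\dagger Q'x_T,\qquad\hat J=\int_t^T\hat\ell+x_T^\dagger\tilde Q'x_T.$$
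The source's Riccati equation shows that, along *target* trajectories,
$$\frac d{ds}(x^\dagger\tilde Px)+\hat\ell=|\tilde R^{1/2}(u+K_0x)|^2.$$
Among trajectories starting at $x$, the trajectory $\hat\xi$ generated by $K_0$ therefore minimizes $\hat J$. The trajectory $\xi$ generated by $K^*$ minimizes $J$.

Put $h=\hat\xi-\xi$. The associated bilinear forms satisfy $J(\xi,h)=\hat J(\hat\xi,h)=0$. With $\beta=2/(\alpha(1+e^\zeta))$, Definition 1 gives $|J-\beta\hat J|\le\tanh(\zeta/2)J$. Consequently,
$$J(h)=(J-\beta\hat J)(\hat\xi,h)\le\tanh(\zeta/2)\sqrt{J(\hat\xi)J(h)}.$$
Since $J(\hat\xi)=J(\xi)+J(h)$, this gives $J(h)\le\sinh^2(\zeta/2)J(\xi)$. Finally, $J(\xi)=x^\dagger P_tx$ and $J(h)=x^\dagger D^{K_0}_tx$. ∎

### 5.2 Proof of Proposition 4 (delay after transfer)

We first study the infinite-horizon iteration. Let $\bar K_0=K_0$, $\bar A_k=A-B\bar K_k$, and
$$\bar A_k^\dagger\bar P_k+\bar P_k\bar A_k+I+\bar K_k^\dagger\bar K_k=0,\qquad\bar K_{k+1}=B^\dagger\bar P_k.\tag{5.1}$$
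Let $\bar P$ be the stabilizing solution of the target's algebraic Riccati equation, and let $\bar K_*=B^\dagger\bar P$. Kleinman's theorem [3] states that, since $\bar A_0$ is Hurwitz, every $\bar A_k$ is Hurwitz and $\bar P\preceq\bar P_{k+1}\preceq\bar P_k$. We extend all real operators complex-linearly to $\mathbb C^n$.

***Step 1: One iteration turns the phase by less than $\pi/2$.***

For $\operatorname{Re}z\ge0$, put $x_z=(z-A)^{-1}B$ and
$$\rho_k(z)=1+\bar K_kx_z=\frac{\det(z-\bar A_k)}{\det(z-A)}.$$
Define $\rho_*$ in the same way from $\bar K_*$. These rational functions have no zeros or poles in the closed right half-plane, and they equal $1$ at infinity. Let $\psi_k$ be the branch of $\log(\rho_k/\rho_*)$ that vanishes at infinity.

We have $\bar A_kx_z=zx_z-\rho_k(z)B$ and $B^\dagger\bar P_kx_z=\rho_{k+1}(z)-1$. Evaluating the quadratic form (5.1) at $x_z$ gives
$$2\operatorname{Re}(\overline{\rho_k}\rho_{k+1})=|\rho_k|^2+1+|x_z|^2+2(\operatorname{Re}z)\,x_z^\dagger\bar P_kx_z.$$
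So $\rho_{k+1}/\rho_k$ has positive real part, and
$$|\operatorname{Im}(\psi_{k+1}-\psi_k)|<\pi/2.\tag{5.2}$$
At the fixed point, the same computation gives
$$|\rho_*(z)|^2=1+|x_z|^2+2(\operatorname{Re}z)\,x_z^\dagger\bar Px_z.\tag{5.3}$$
The gain $K_0$ is the fixed point for the weights $(e^\zeta I,1)$. Hence, for real $\omega$,
$$h(\omega):=2\operatorname{Re}\psi_0(i\omega)=\log\frac{1+e^\zeta f(\omega)}{1+f(\omega)},\qquad f(\omega):=|x_{i\omega}|^2=\sum_{|j|\le m}\frac1{1+(\omega-j)^2}.$$

***Step 2: The initial phase is large.***

Define
$$\theta_k=\operatorname{Im}\big[\psi_k(m+im)-\psi_k(\sqrt m+im)\big].$$
For $\operatorname{Re}z>0$, we have
$$\psi_0(z)=\frac1{2\pi}\int_{\mathbb R}\frac{h(\omega)}{z-i\omega}\,d\omega.$$
Indeed, both sides have the same real part by Poisson's formula, and both vanish as $z\to+\infty$. It follows that
$$\theta_0=\frac1{2\pi}\int_0^\infty\big(h(m-s)-h(m+s)\big)q(s)\,ds,\qquad q(s)=\frac s{m+s^2}-\frac s{m^2+s^2}\ge0.$$

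The function $h$ is nonnegative. For $|\omega|\le m$, we have $f\ge4/5$, so concavity of the logarithm gives $h\ge\zeta f/(1+f)\ge4\zeta/9$. Also,
$$\int_0^{2m}q=\frac12\log\frac{1+4m}5\ge\frac12\log m-\frac18.$$

For $s>0$, we have $f(m+s)\le(1+s^2)^{-1}+s^{-1}\le3/(2s)$. Since $e^\zeta-1\le\zeta\sqrt m$, this gives $h(m+s)\le3\zeta\sqrt m/(2s)$. Therefore
$$\int_0^\infty h(m+s)q(s)\,ds\le\frac{3\zeta\sqrt m}2\int_0^\infty\frac{ds}{m+s^2}=\frac{3\pi\zeta}4.$$
Combining these bounds, for large $m$,
$$\theta_0\ge\frac\zeta{2\pi}\Big(\frac29\log m-3\Big)\ge\frac{\zeta\log m}{30}.$$

By (5.2), $\theta_N\ge\theta_0-\pi N\ge\zeta\log m/60$. On the other hand, $\theta_N\le\int_{\sqrt m}^m|\psi_N'(y+im)|\,dy$. So there is a point $z=y+im$, with $y>0$, at which
$$2y\,|\psi_N'(z)|\ge\zeta/15.\tag{5.4}$$

***Step 3: The remaining phase forces a large cost.***

Fix this $z$, and put $F(v)=\exp(\psi_N(z)-\psi_N(v))$. By the infinite-horizon form of (2.4),
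$$x_z^\dagger(\bar P_N-\bar P)x_z=\int_0^\infty\big|(\bar K_N-\bar K_*)e^{\bar A_Nt}x_z\big|^2dt.$$
We have $(v-\bar A_N)x_z=(v-z)x_z+\rho_N(z)B$ and $(v-\bar A_N)x_v=\rho_N(v)B$. The Laplace transform of the function inside the modulus is therefore
$$(\bar K_N-\bar K_*)\frac{x_z-\rho_N(z)x_v/\rho_N(v)}{v-z}=\rho_*(z)\frac{F(v)-1}{v-z}.$$

Let $\mathbb E_z$ denote integration over $v=i\omega$ against the Poisson density $y/(\pi|i\omega-z|^2)$. Plancherel's theorem and (5.3) give
$$x_z^\dagger(\bar P_N-\bar P)x_z=\frac{|\rho_*(z)|^2}{2y}\,\mathbb E_z|F-1|^2\ge(x_z^\dagger\bar Px_z)\,\mathbb E_z|F-1|^2.$$
Since $\mathbb E_zF=F(z)=1$, we obtain $x_z^\dagger\bar P_Nx_z\ge(x_z^\dagger\bar Px_z)\,\mathbb E_z|F|^2$.

Let $\alpha=\min(1,1/\zeta)$. In the disc coordinate $(v-z)/(v+\overline z)$, the Poisson measure is uniform on the circle. The first two Taylor coefficients of $F^\alpha$ in this coordinate are $1$ and $-2y\alpha\psi_N'(z)$. Jensen's inequality, Parseval's identity and (5.4) give
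$$(\mathbb E_z|F|^2)^\alpha\ge\mathbb E_z|F^\alpha|^2\ge1+\alpha^2\zeta^2/225.$$
Since $\log(1+s)\ge s/2$ on $[0,1]$,
$$\log\frac{x^\dagger\bar P_Nx}{x^\dagger\bar Px}\ge\frac{\alpha\zeta^2}{450}=\frac{\min(\zeta,\zeta^2)}{450}\tag{5.5}$$
for $x=x_z$. Both operators are real and symmetric, so (5.5) also holds for some real state $x$.

***Step 4: Return to the finite horizon.***

Write $P_k(t)=P^{K_k}_t$. Comparing the two costs, and using the zero control, gives
$$\tilde P\preceq\bar P\preceq\tfrac12I,\qquad P_k(t),\ \bar P_k\preceq e^\zeta\tilde P\preceq\sqrt n\,I.$$
Using the gain $\bar K_*$ on $[t,T]$ shows that $P_t\preceq\bar P$. As $\|B\|^2=n$, this gives $\Lambda^*\le n^3$.

All the gains above have norm at most $n$, so all closed-loop matrices have norm at most $n^2$. Since $Q=I$, it follows that $\bar P\succeq I/(2n^2)$. Using $\bar P_k$ as a Lyapunov function in (5.1), we get
$$\|e^{\bar A_ks}\|^2\le2n^{5/2}e^{-s/\sqrt n}\le n^3e^{-s/n}.$$

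Let $Z_k(t)=P_k(t)-\bar P_k$ and $Z_{-1}=0$. Subtracting (5.1) from (2.1) gives
$$-\dot Z_k=\bar A_k^\dagger Z_k+Z_k\bar A_k+\Xi_k,\qquad\|\Xi_k\|\le4n\|K_k-\bar K_k\|\le n^2\|Z_{k-1}\|,$$
with $\|Z_k(T)\|\le n$. Put $\beta_k=\sup_te^{(T-t)/(2n)}\|Z_k(t)\|$. Variation of constants yields $\beta_k\le n^4+2n^6\beta_{k-1}$, so $\beta_k\le n^{7(k+1)}$.

Since $T=n^2$ and $N\le(\log n)^2$, for large $m$ we have
$$\|Z_N(0)\|\le n^{7(N+1)}e^{-n/2}\le n^{-6}.$$
Thus $P_N(0)\succeq(1-2n^{-4})\bar P_N$. Together with $P_t\preceq\bar P$ and (5.5), this gives
$$\log(1+r(K_N))\ge\frac{\min(\zeta,\zeta^2)}{450}-\frac4{n^4}.$$
As $\zeta\ge1/m$, the proposition follows for large $m$. ∎

### 5.3 IPO as an operator recursion

Let $\mathcal H=L^2([0,T];\mathbb C^d)$. Let $E_t$ be multiplication by $1_{[0,t]}$, and let $E_t^\perp=I-E_t$. An operator $X$ is *causal* if $E_tXE_t^\perp=0$ for all $t$. Define
$$\|X\|_{\rm osc}=\sup_t\|XE_t-E_tX\|=\sup_t\max\big(\|E_t^\perp XE_t\|,\|E_tXE_t^\perp\|\big).$$
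This seminorm plays the role of the BMO norm, and it is at most $\|X\|$.

For a Hilbert–Schmidt operator $X$, the *triangular truncation* $\mathcal TX$ has kernel $X(t,s)1_{s<t}$. Truncation increases neither $\|\cdot\|_2$ nor $\|\cdot\|_{\rm osc}$. If $X$ is self-adjoint, then $X=\mathcal TX+(\mathcal TX)^\dagger$.

Fix a gain $K$, and write $D,\gamma,\varphi$ for its errors. Let $\Psi$ be the transition matrix of $A-BK$. Define $O_t:\mathbb C^n\to\mathcal H$ by
$$(O_tx)(s)=-1_{s>t}\,R_s^{1/2}(K_s-K_s^*)\Psi(s,t)x.$$
By (2.4), $D_t=O_t^\dagger O_t$. Let $V$ be the causal integral operator with kernel $V(\cdot,t)=O_tb_t$, and put
$$M=I+V,\qquad\Pi=I-M^\dagger M.$$

Consider a trajectory starting from $x$ at time $t_0$, and let $w=R^{1/2}(u+Kx)$ along it. Extend $a$ and $w$ by zero before $t_0$. Since $\dot x=(A-BK)x+bw$,
$$a=o+Mw,\qquad o:=O_{t_0}x.\tag{5.6}$$
The signal $a$ determines the trajectory causally, so $M$ has a bounded causal inverse.

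For $s\ge t_0$, we have $O_sx_s=E_s^\perp(o+VE_sw)$. Applying $(O_sb_s)^\dagger$ gives
$$b_s^\dagger D_sx_s=\big(V^\dagger o+\mathcal T(V^\dagger V)w\big)(s).$$
By (2.2), $R^{1/2}(K^+-K^*)=b^\dagger D$. Hence $w^+=R^{1/2}(u+K^+x)$ satisfies
$$w^+=a+V^\dagger o+\mathcal T(V^\dagger V)w\qquad\text{on }[t_0,T].\tag{5.7}$$
Below, a superscript $+$ marks objects associated with $K^+$, and a subscript $k$ marks those associated with $K_k$.

**Lemma 8.**

*(i) $\|V\|_2^2=\varphi$ and $\|V\|_{\rm osc}\le\|M\|\sqrt\gamma$.*

*(ii) $\|\Pi\|_{\rm osc}\le\|M\|^2\sqrt\gamma$ and $\sqrt\gamma\le\|M^{-1}\|^2\|\Pi\|_{\rm osc}$.*

*(iii) The operator $g=\mathcal T\Pi$ satisfies $\|(I-g)^{-1}\|\le2$, and*
$$\Pi^+=\mathcal F(g):=\big(g(I-g)^{-1}\big)^\dagger g(I-g)^{-1}.$$
*Consequently, $\|M^+\|\le1$ and $\|\Pi^+\|_2\le2\sqrt{\varphi^+}$.*

*Proof.* First, $\|V\|_2^2=\int\operatorname{tr}(b^\dagger Db)=\varphi$. Starting from $x_0=0$, the state at time $t$ is $\Gamma_tMw$. Hence
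$$E_t^\perp VE_t=O_t\Gamma_tM.$$
Since $\sup_t\|O_t\Gamma_t\|^2=\gamma$, this proves (i).

By causality,
$$E_t^\perp\Pi E_t=-(E_t^\perp ME_t^\perp)^\dagger\,O_t\Gamma_tM.$$
On the range of $E_t^\perp$, the inverse of $E_t^\perp ME_t^\perp$ is $E_t^\perp M^{-1}E_t^\perp$. This proves (ii).

The self-adjoint part of $I-g$ is $I-\Pi/2\succeq I/2$, which gives the bound on the inverse. Since $\Pi=-V-V^\dagger-V^\dagger V$, we have $g=-V-\mathcal T(V^\dagger V)$. With $t_0=0$ and $x=0$, equations (5.6) and (5.7) give $w^+=(I-g)w$. Thus $M^+=M(I-g)^{-1}$. The formula for $\Pi^+$ follows from
$$(I-g)^\dagger(I-g)-M^\dagger M=g^\dagger g.$$
Finally, $\Pi^+\succeq0$ gives $\|M^+\|\le1$, and $\Pi^+=-V^+-(V^+)^\dagger M^+$ gives the last bound. ∎

### 5.4 Proofs of Propositions 5 and 6 (the quadratic phase)

*Proof of Proposition 5.* We have $\|g\|\ge\|\Pi\|/2$ and $\|g(I-g)^{-1}\|\ge\|g\|/(1+\|g\|)$. Put $s_k=\min(1,\|\Pi_k\|)$. Lemma 8(iii) gives $s_{k+1}\ge s_k^2/9$. Hence, for $k\ge1$,
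$$\varphi(K_k)\ge s_k^2/4\ge(s_0/9)^{2^{k+1}}.$$
If $s_0=0$, then $M_0^\dagger=M_0^{-1}$ is causal, which forces $V_0=0$. Then $\varphi(K_0)=0$, so $b^\dagger D_0=0$ a.e. and $K_1=K^*$ a.e.

For the scalar pair, take $A=Q=0$ and $B=R=T=Q'=1$. Let the source differ only by $\tilde Q'=e^\zeta$. Then $P_t=1/(2-t)$ and $\Lambda^*=\log2$. Consider the trajectory with $x_0=0$ and $u\equiv1$. Applying (2.4) to each task gives $\|a\|^2=2$ and $\|w\|^2=1+e^\zeta$. Therefore
$$s_0\ge1-\|a\|^2/\|w\|^2=\tanh(\zeta/2).\qquad∎$$

*Proof of Proposition 6.* Write $\eta=\eta_p(K)$. By monotonicity, we may assume $\eta\le1/4$. Lemma 11 in the appendix and Lemma 8(i) give $\|V\|\le\eta(1+\|V\|)$. Hence $\|V\|\le4\eta/3\le1/3$.

Causality gives $E_t^\perp V^\dagger VE_t=(E_t^\perp VE_t^\perp)^\dagger E_t^\perp VE_t$, so $\|V^\dagger V\|_{\rm osc}\le\|V\|\|V\|_{\rm osc}$. Applying Lemma 11 again,
$$\|\mathcal T(V^\dagger V)\|\le\|V\|\,\eta\,(1+\|V\|)\le4\eta/9.$$

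Now follow the gain $K^+$ from $x$ at time $t_0$, so that $w^+=0$. Then
$$\|a\|^2=x^\dagger D^+_{t_0}x\le x^\dagger D_{t_0}x=\|o\|^2.$$
By (5.6), $\|w\|\le2\|o\|/(1-\|V\|)\le3\|o\|$. By (5.7),
$$\|a\|\le\tfrac43\eta\|o\|+\tfrac49\eta\|w\|\le4\eta\|o\|.$$
This is the first claim.

It implies $\eta_p(K^+)\le4\eta_p(K)^2$. If $\eta_p(K_k)\le1/8$, we therefore get $16\eta_p(K_{k+l})^2\le4^{-2^l}$. Multiplying over $0\le l<j$ proves the second claim. ∎

### 5.5 Proof of Proposition 7 (length of the delay)

The first lemma below handles distances bounded away from zero. The second handles close tasks.

**Lemma 9 (Distant tasks).** *Let $\gamma>0$ satisfy $\gamma\ge\gamma(K_0)$. For every integer $q\ge1$,*
$$\varphi(K_q)\le\big(1-(1+\gamma)^{-1/q}\big)\varphi(K_0).$$

*Proof.* Let $\Delta_j=D_{j-1}-D_j\succeq0$. Subtracting the Riccati equation from (2.1) gives, for $j\ge1$,
$$\dot D_j+A_*^\dagger D_j+D_jA_*=D_jSD_j-\Delta_jS\Delta_j.$$
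Set
$$\theta=(1+\gamma)^{1/q}-1,\qquad c_j=(1+\theta)^{j-1}/\gamma,\qquad\alpha_j=\theta c_j.$$
Then $\sum_{j=1}^q\alpha_j=1$ and $c_j=\gamma^{-1}+\sum_{l<j}\alpha_l$. Let $Z=\sum_{j=1}^q\alpha_jD_j$. Since $\sum_j\alpha_j(D_j-Z)S(D_j-Z)\succeq0$,
$$\dot Z+A_*^\dagger Z+ZA_*\succeq ZSZ-\sum_j\alpha_j\Delta_jS\Delta_j.$$

Put $Y=(I+GZ)^{-1}G=G^{1/2}(I+G^{1/2}ZG^{1/2})^{-1}G^{1/2}\succeq0$. Using the equation for $G$ and cyclicity of the trace,
$$\begin{aligned}\frac d{dt}\log\det(I+GZ)&=\operatorname{tr}\big((I+GZ)^{-1}SZ\big)+\operatorname{tr}\big(Y(\dot Z+A_*^\dagger Z+ZA_*)\big)\\&\ge\operatorname{tr}(SZ)-\sum_j\alpha_j\operatorname{tr}(S\Delta_jY\Delta_j).\end{aligned}\tag{5.8}$$

We have $G^{1/2}\Delta_jG^{1/2}\preceq\gamma I$, and $D_l\succeq\Delta_j$ for $l<j$. Hence
$$I+G^{1/2}ZG^{1/2}\succeq c_j\,G^{1/2}\Delta_jG^{1/2}.$$
This gives $\|\Delta_j^{1/2}Y\Delta_j^{1/2}\|\le1/c_j$, so $\Delta_jY\Delta_j\preceq\Delta_j/c_j$.

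The log-determinant vanishes at $t=0$ and at $t=T$. Integrating (5.8) therefore yields
$$\varphi(K_q)\le\int_0^T\operatorname{tr}(SZ)\le\theta\sum_j\int_0^T\operatorname{tr}(S\Delta_j)=\theta\big(\varphi(K_0)-\varphi(K_q)\big).$$
Rearranging proves the lemma. ∎

For close tasks, a fixed contraction factor would give about $\log\Lambda$ steps, which is too many. We construct a quantity that contracts by $e^{-c/\delta}$ at each step, where $\delta^2$ bounds the initial error.

**Lemma 10 (Close tasks).** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $r(K_0)\le\delta^2$, $\Lambda\ge\max(16,\Lambda^*)$ and $p=\lceil\log_2\Lambda\rceil$. Then $\eta_p(K_k)\le1/8$ for some $k\le C(\delta\log\Lambda+\log\log\Lambda)$.*

*Proof.* By monotonicity and Lemma 8,
$$\|\Pi_k\|_{\rm osc}\le\delta,\qquad\|\Pi_k\|_2\le2\delta\sqrt\Lambda\qquad\text{for all }k\ge1.\tag{5.9}$$

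***Step 1: Estimates for $\mathcal F$.***

Suppose that $(I-g)^{-1}$ and $(I-g')^{-1}$ have norm at most $2$. This holds for each $\mathcal T\Pi_k$, and for every operator of norm at most $1/2$. Let $Y=(I-g)^{-1}-I$, and define $Y'$ likewise. Then $\|Y\|\le\min(3,2\|g\|)$. The resolvent identity gives $\|Y\|_{\rm osc}\le4\|g\|_{\rm osc}$ and $\|Y-Y'\|_2\le4\|g-g'\|_2$. Since $\mathcal F(g)=Y^\dagger Y$,
$$\begin{aligned}\|\mathcal F(g)\|_{\rm osc}&\le16\|g\|\|g\|_{\rm osc},\\ \|\mathcal F(g)-\mathcal F(g')\|_2&\le8\min(3,\|g\|+\|g'\|)\,\|g-g'\|_2.\end{aligned}\tag{5.10}$$

***Step 2: A contracting decomposition.***

Let $c_1,C_1$ be the constants of Lemma 12 in the appendix, and put
$$\nu=\frac1{512C_1},\qquad\beta=\exp\frac{c_1\nu}{12\delta}.$$
Choose $\delta_0\le1/72$ so small that $\beta^3\ge48C_1$. In particular, $\beta\ge2$.

Say that an operator has *size $\xi$* if it is a finite sum $\sum_{l\ge0}X_l$ with
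$$\|X_l\|_{\rm osc}\le2^{1-l}\delta,\qquad\|X_l\|_2\le\xi\beta^l.$$
We claim that if $k\ge1$ and $\Pi_k$ has size $\xi$, then $\Pi_{k+1}$ has size $\xi/\beta$.

Apply Lemma 12 to $\mathcal TX_l$, with $\mu=2^{1-l}\delta$ and $s=\nu2^{-l/2}$. We obtain operators $g_l$ such that
$$\|g_l\|\le\nu2^{-l/2},\qquad\|g_l\|_{\rm osc}\le C_12^{1-l}\delta,\qquad\|g_l\|_2\le\xi\beta^l.$$
Since $2^{l/2}\ge(l+2)/3$, they also satisfy
$$\|\mathcal TX_l-g_l\|_2\le C_1\exp\Big(-\frac{c_1\nu2^{l/2}}{2\delta}\Big)\xi\beta^l\le C_1\xi\beta^{-l-4}.$$

Let $h_l=\sum_{j\ge l}g_j$. Then $\|h_l\|\le4\nu$ and $\|h_l\|_{\rm osc}\le4C_12^{-l}\delta$. By (5.10), $\|\mathcal F(h_l)\|_{\rm osc}\le2^{-l-1}\delta$. Define
$$X_0'=\Pi_{k+1}-\mathcal F(h_0),\qquad X'_{l+1}=\mathcal F(h_l)-\mathcal F(h_{l+1})\quad(l\ge0).$$
These operators sum to $\Pi_{k+1}$. By (5.10),
$$\|X'_{l+1}\|_{\rm osc}\le2^{-l}\delta,\qquad\|X'_{l+1}\|_2\le64\nu\xi\beta^l\le(\xi/\beta)\beta^{l+1}.$$
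By (5.9), $\|X_0'\|_{\rm osc}\le2\delta$. Finally, $\Pi_{k+1}=\mathcal F(\mathcal T\Pi_k)$ gives
$$\|X_0'\|_2\le24\sum_l\|\mathcal TX_l-g_l\|_2\le48C_1\xi\beta^{-4}\le\xi/\beta.$$
This proves the claim.

***Step 3: Entry into the quadratic phase.***

By (5.9), $\Pi_1$ has size $2\delta\sqrt\Lambda$. Put
$$j=\lceil\log_2p\rceil,\qquad k=1+\Big\lceil\frac{\log(2\sqrt\Lambda)}{\log\beta}\Big\rceil+2j.$$
This $k$ obeys the stated bound, and $\Pi_k$ has size $\delta\beta^{-2j}$. Use the Hilbert–Schmidt bound for the terms $l\le j$, and the oscillation bound for the others. This gives
$$\|\Pi_k\|_{\rm osc}\le\sum_{l\le j}\delta\beta^{l-2j}+\sum_{l>j}2^{1-l}\delta\le4\delta2^{-j}\le4\delta/p.$$
Lemma 11 and (5.9) now yield $\|\Pi_k\|\le2\|\mathcal T\Pi_k\|\le12\delta\le1/2$. Hence $\|M_k^{-1}\|^2\le2$, and Lemma 8(ii) gives $\sqrt{\gamma(K_k)}\le8\delta/p$. Since $\varphi(K_k)\le\delta^2\Lambda$, we conclude that $\eta_p(K_k)\le9\delta\le1/8$. ∎

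*Proof of Proposition 7.* Let $\delta=\sinh(\zeta/2)$. If $\delta\le\delta_0$, then $\delta\le\zeta$, and Lemma 10 with Proposition 6 gives the result.

Otherwise, $\zeta$ is bounded below by an absolute constant. We have $\gamma(K_k)\le e^\zeta-1$ for all $k$, and $\varphi(K_0)\le e^\zeta\Lambda$. By Lemma 9, every block of $\lceil\zeta/\log2\rceil$ steps at least halves $\varphi$. After $\lceil\log_2(64e^\zeta\Lambda)\rceil$ blocks, $\eta_0=\sqrt\varphi\le1/8$. This takes at most $C(\zeta^2+\zeta\log\Lambda)$ steps, and Proposition 6 finishes the proof. ∎

## Appendix A: Preliminaries on triangular truncation

We use the notation of Section 5.3. Throughout, $X$ is a Hilbert–Schmidt operator on $\mathcal H$.

**Lemma 11 (Dyadic bound).** *For every integer $p\ge0$,*
$$\|\mathcal TX\|\le p\|X\|_{\rm osc}+2^{-p/2}\|X\|_2.$$

*Proof.* Split $[0,T]$ into $2^p$ consecutive intervals $J$ with $\|X1_J\|_2^2=2^{-p}\|X\|_2^2$, and group them into a binary tree. The part of $\mathcal TX$ acting within the leaves is block diagonal, with norm at most $2^{-p/2}\|X\|_2$.

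Each internal node contributes the block of $X$ that maps its left child to its right child. This block is a compression of some $E_t^\perp XE_t$. Blocks of one generation have orthogonal domains and orthogonal ranges, so their sum has norm at most $\|X\|_{\rm osc}$. There are $p$ generations. ∎

**Lemma 12 (John–Nirenberg approximation).** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. If $\mu,s>0$ and $\|X\|_{\rm osc}\le\mu$, then there is an operator $X'$ such that*
$$\|X'\|\le s,\qquad\|X'\|_{\rm osc}\le C_1\mu,\qquad\|X'\|_2\le\|X\|_2,\qquad\|X-X'\|_2\le C_1e^{-c_1s/\mu}\|X\|_2.$$

*Proof.* Write $X=X_1+iX_2$ with $X_1,X_2$ self-adjoint. Then $\|X_j\|_{\rm osc}\le\mu$ and $\|X\|_2^2=\|X_1\|_2^2+\|X_2\|_2^2$. Treating each part with $s/2$, we may assume that $X$ is self-adjoint.

***Step 1: A fourth-moment bound.***

Let $Y$ be self-adjoint and Hilbert–Schmidt, and let $U=\mathcal TY$. For $v<t$, the kernel of $U^\dagger U$ is
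$$(U^\dagger U)(v,t)=\int_t^TU(t',v)^\dagger U(t',t)\,dt'=\big((E_t^\perp YE_t)^\dagger U(\cdot,t)\big)(v).$$
Integrating its squared Frobenius norm, and using symmetry, gives
$$\|U^\dagger U\|_2^2\le2\|Y\|_{\rm osc}^2\|U\|_2^2=\|Y\|_{\rm osc}^2\|Y\|_2^2.$$
Since $Y=U+U^\dagger$, the triangle inequality for the Schatten $4$-norm yields
$$\operatorname{tr}Y^4\le16\|Y\|_{\rm osc}^2\operatorname{tr}Y^2.\tag{A.1}$$

***Step 2: Smooth functions of $X$.***

Duhamel's formula gives $\|e^{i\omega X}\|_{\rm osc}\le|\omega|\mu$. Let $f$ be smooth with $f'$ compactly supported, and write $f'(x)=\int e^{i\omega x}\phi(\omega)\,d\omega$. Then
$$f(x)=f(0)+\int\frac{e^{i\omega x}-1}{i\omega}\,\phi(\omega)\,d\omega.$$
With $C_f=\int|\phi|$, it follows that for all $v\in\mathbb R$ and $h>0$,
$$\|f((X-v)/h)\|_{\rm osc}\le C_f\,\mu/h.\tag{A.2}$$

***Step 3: Counting eigenvalues.***

For $v>0$, let $\mathfrak n(v)$ be the number of eigenvalues of $X$ exceeding $v$. Fix a smooth $f:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Apply (A.1) and (A.2) to the finite-rank operator $Y=f((X-v)/h)$, with $h=8C_f\mu$. We get
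$$\mathfrak n(v+8C_f\mu)\le\operatorname{tr}Y^4\le\tfrac14\operatorname{tr}Y^2\le\tfrac14\mathfrak n(v).$$
Also, $\mathfrak n(\mu)\le\|X\|_2^2/\mu^2$. Hence $\mathfrak n(v)\le Ce^{-cv/\mu}\|X\|_2^2/\mu^2$ for $v\ge\mu$, and the same bound holds for $-X$.

Integrating this tail bound, the squares of the eigenvalues of modulus greater than $s/2$ sum to at most $Ce^{-cs/\mu}\|X\|_2^2$, with new constants. For $s\le2\mu$, this holds trivially.

Finally, fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Put $X'=X\chi(X/s)$. The first and third claims follow from the spectral theorem. The second follows from (A.2) applied to $x\chi(x)$, and the fourth from the eigenvalue bound just proved. ∎
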